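# On Approaching Maximum Multicast Throughput in Undirected Networks in Few Distributed Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li, Li and Lau showed that the maximum multicast rate of an undirected network with network coding is the value of a linear program with one flow per receiver. We show that an approximate solution need not pay for the number of receivers. Consider a connected network with $n$ nodes, $m$ links, hop diameter $D$ and polynomially bounded integer capacities. Our randomized algorithm finds, with high probability, an allocation of link capacity that supports at least $1-\epsilon$ times the maximum rate. For any number of receivers, it takes $2^{O(1/\epsilon)}(D+\sqrt n)\,n^{o(1)}$ rounds with $O(\log n)$-bit messages. For fixed $\epsilon$, this matches the known lower bound for one receiver up to a factor $n^{o(1)}$. The algorithm also runs in parallel, with $2^{O(1/\epsilon)}m\log^{O(1)}n$ work and $(\epsilon^{-1}\log n)^{O(1)}$ depth. In contrast, we prove that computing the exact rate takes $\Omega(n/\log^2 n)$ rounds, even at constant diameter. The algorithm extends to multiple sessions without inter-session coding, with overhead polynomial in the number of sessions.**

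***Index Terms*— Congestion Approximator, Distributed Algorithms, Duality, Multicast, Network Coding, Parallel Algorithms, Undirected Networks**

## I. Introduction

We consider a sender that transmits the same data to $k$ receivers, over links whose capacity is shared between the two directions. Before transmission starts, each link must divide its capacity between these directions. Such a division is called an *orientation*. Once it is fixed, network coding [2] achieves the smallest of the $k$ maximum flow rates from the sender to the receivers.

The main algorithmic theorem of Li, Li and Lau [1, Theorem 2] states that an optimal orientation can be found in polynomial time. It uses the *cFlow* linear program, which has $O(km)$ variables and constraints. They also ask that the network do the computation itself, and give a distributed subgradient algorithm. Each iteration performs $k$ maximum flow computations, and no bound on the number of iterations is proved.

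In this paper, we determine the distributed complexity of the problem up to a factor $n^{o(1)}$, for any fixed accuracy and polynomially bounded integer capacities. With high probability, a $(1-\epsilon)$-optimal orientation can be computed in $(D+\sqrt n)\,n^{o(1)}$ rounds, however many receivers there are. Essentially this many rounds are already necessary for unicast. For fixed $\epsilon$, the same algorithm has nearly linear work and polylogarithmic depth. Unlike the theorem in [1], our result is approximate, and its rounds and work grow exponentially in $1/\epsilon$. We prove that approximation is unavoidable, since the exact rate requires a nearly linear number of rounds.

The algorithm rests on a structural property. In the *cFlow* LP, all $k$ conceptual flows may fill the same link, so their sum may be $k$ times its capacity. We let receivers draw flow from other receivers, and give up an $O(\epsilon)$ fraction of the rate. We then prove that the sum can be held to $O(\exp(1/\epsilon)\log^2 n)$ times the capacity, on every link at once. Only a few flows can then be significant on any one cut, and a short list of linear combinations of the flows identifies them. The nodes exchange these combinations in place of the $k$ flows.

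Sec. II reviews earlier work, and Sec. III gives the model and the main theorem. We prove the structural property in Sec. IV and build the algorithm in Sec. V. Sec. VI contains the lower bound, Sec. VII treats multiple sessions, and Sec. VIII concludes.

## II. Related Work

The closest work is [1]. Its subgradient algorithm keeps a separate flow for every receiver. So do the decentralized algorithms of Lun *et al.* for minimum-cost multicast [5], whose convergence was studied by Zhao *et al.* [6]. One can also collect the whole network at a single node and solve the LP there, which takes $O(m)$ rounds. Dividing every link evenly needs no computation, but guarantees only half the maximum rate [1].

For one receiver, the problem is undirected maximum flow. Sherman [7] showed that a *congestion approximator*, a crude linear estimate of the congestion needed to route a demand, suffices for computing nearly optimal flows. Ghaffari *et al.* [8] construct such approximators in $(D+\sqrt n)\,n^{o(1)}$ rounds, and Agarwal *et al.* [9] do so with nearly linear work and polylogarithmic depth. We use both constructions as black boxes. Running Sherman's method on all the conceptual flows would multiply the rounds and the work by $k$. Recent multicommodity flow algorithms pay the same factor [14]. Li and Saranurak [15] use sparse updates to make Sherman's method local on unit-capacity graphs.

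Dependence on the number of terminals has been removed for several sequential cut problems. Li and Panigrahi [11] find an undirected Steiner minimum cut with polylogarithmically many maximum flows. This determines the multicast rate within a factor of two. Quanrud [12] and Mosenzon [13] approximate the rooted connectivity of a given directed graph in almost linear time, with every node acting as a receiver. For arbitrary multicast groups, we know of no earlier approximation scheme with a sublinear number of rounds at small diameter, or with both nearly linear work and polylogarithmic depth.

Several of our tools are borrowed. Treating some receivers as sources for the others goes back to Hao and Orlin [16], and terminals are sampled at geometric rates in [11]. Our sketch combines the codes of Kautz and Singleton [17], used for point queries by Nelson *et al.* [18], with the bit tests of Cormode and Muthukrishnan [19]. Our iteration follows Sherman's scheme, analyzed with the polynomial potential from online learning [20]. The lower bound uses a bit gadget in the style of Abboud *et al.* [21], and a layered flow network like those of Krauthgamer and Trabelsi [22]. The main new ingredients are the load bound of Lemma 3 and its use to compress the conceptual flows.

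## III. Approaching Optimal Throughput: the Single Multicast Case

### A. The model

The network is a simple connected graph $G=(V,E)$ with $n$ nodes, $m$ links and hop diameter $D$. Each capacity $C(e)$ is an integer between $1$ and $n^{O(1)}$. The sender is $S$, and $T\subseteq V\setminus\{S\}$ is the set of $k\ge1$ receivers.

An *orientation* is a nonnegative vector $c$ on the arcs, with $c(\vec{uv})+c(\vec{vu})\le C(uv)$. For $U\subseteq V$, let $\mathrm{cut}(U)$ be the capacity of the links with exactly one end in $U$. Let $\mathrm{in}_c(U)$ be the sum of $c$ over the arcs entering $U$. For any nonnegative arc vector $c$, put

$$\chi(c)=\min\{\mathrm{in}_c(U): S\notin U,\ U\cap T\neq\emptyset\}.$$

This is the rate that $c$ supports with network coding [2]. The maximum multicast rate $\chi^*$ is the maximum of $\chi(c)$ over all orientations [1]. We write $c+\epsilon C$ for the vector obtained by adding $\epsilon C(uv)$ to both arcs of each link $uv$.

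Fix a reference direction $e=(u,v)$ on each link. A *flow* is a vector $f\in\mathbb R^E$, and $\partial f(v)$ is its net inflow at $v$. Its *congestion* is $\max_e|f(e)|/C(e)$. It *fits* $c$ if $-c(\vec{vu})\le f(e)\le c(\vec{uv})$ on every link. It *delivers $d$ from* a set $Z$ if $\partial f=d$ on $V\setminus Z$, with no condition on $Z$.

Distributed computation takes place in the CONGEST model. Each node initially knows its $O(\log n)$-bit identifier, its role in the session, its incident capacities and $\epsilon$. In each synchronous round, it may send $O(\log n)$ bits to each neighbor. Parallel computation takes place on a PRAM. *With high probability* means with probability $1-n^{-a}$, for any prescribed constant $a$.

### B. The main theorem

**Theorem 1.** *Let $G$ be a connected undirected network with polynomially bounded integer capacities and one multicast session, and let $0<\epsilon<1$. A randomized algorithm finds, with high probability, an orientation $c$ and a number $\hat\chi$ such that*

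$$(1-\epsilon)\chi^*\le\hat\chi\le\chi(c).$$

*It can be implemented*

*(a) in $2^{O(1/\epsilon)}(D+\sqrt n)\,n^{o(1)}$ CONGEST rounds, after which each node knows $\hat\chi$ and the values of $c$ on its own links;*

*(b) with $2^{O(1/\epsilon)}m\log^{O(1)}n$ work and $(\epsilon^{-1}\log n)^{O(1)}$ depth.*

*The hidden constants and the $o(1)$ term depend on neither $k$ nor $\epsilon$.*

The output specifies the rate at which each arc transmits. It does not list $k$ flows from the sender, which could take $\Omega(km)$ space. Code assignment is a separate step, and randomized coding [4] performs it without knowing those flows.

### C. Known results that we use

**Fact 1** [3]. *Every undirected network has a fractional packing of trees, each containing $S$ and $T$, that respects the link capacities and has total weight at least $\chi^*/2$.*

A basic optimal solution of the packing LP uses at most $m$ trees.

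For $d\in\mathbb R^V$ with zero sum, let $\mathrm{opt}(d)$ be the least congestion of a flow with $\partial f=d$. A *$\gamma$-congestion approximator* is a matrix $R$ with $\|Rd\|_\infty\le\mathrm{opt}(d)\le\gamma\|Rd\|_\infty$ for all such $d$.

**Fact 2.** *For a connected network with polynomially bounded integer capacities, a $\gamma$-congestion approximator $R$ can be constructed with high probability*

*(a) with $\gamma=n^{o(1)}$, in $(D+\sqrt n)\,n^{o(1)}$ CONGEST rounds, each row being held by one node [8];*

*(b) with $\gamma=\log^{O(1)}n$, in $m\log^{O(1)}n$ work and $\log^{O(1)}n$ depth [9].*

*In both cases $R$ has $n\log^{O(1)}n$ rows, and multiplication by $R$ or $R^{\mathsf T}$ is possible within the same bounds.*

The rows have the form $d\mapsto d(U)/\kappa_U$, where the sets $U$ come from subtrees of $O(\log n)$ trees and $1\le\kappa_U\le n^{O(1)}$. By doubling $\gamma$, we may assume that each $\kappa_U$ is a power of two.

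## IV. Maximum Multicast Rate: a Linear Program with Bounded Link Load

In this section, the capacities may be any nonnegative rationals for which $\chi^*>0$.

### A. Receiver levels

Each receiver independently chooses a *level*, taking the value $j\ge1$ with probability $2^{-j}$. Let $L_j$ be the set of receivers of level $j$, and let

$$Z_j=\{S\}\cup L_{j+1}\cup L_{j+2}\cup\cdots.$$

A receiver in $L_j$ will draw its flow from $Z_j$. The first lemma shows that this is always safe.

**Lemma 1.** *Let $c$ be a nonnegative arc vector. Suppose that, for every $j$, each set $U\subseteq V\setminus Z_j$ that meets $L_j$ has $\mathrm{in}_c(U)\ge\chi$. Then $\chi(c)\ge\chi$.*

*Proof:* Given $U$ with $S\notin U$ and $U\cap T\ne\emptyset$, take $j$ to be the highest level of a receiver in $U$. □

Fix a positive integer $b$. Call the levels *good* if none exceeds $b$ and, for each $j\le b$, some flow $g_j$ with $|g_j|\le4bC$ delivers $\chi^*\mathbf 1_{L_j}$ from $Z_j$. Good levels satisfy

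$$\chi^*\,|U\cap L_j|\le 4b\,\mathrm{cut}(U)\qquad\text{for all }U\subseteq V\setminus Z_j.\tag{4.1}$$

**Lemma 2.** *The levels are good with probability at least $1-(mb+1)k2^{-b}$.*

*Proof:* Scale the packing in Fact 1. We obtain at most $m$ trees of total weight $\chi^*$, such that the trees through any link $e$ weigh at most $2C(e)$. In each tree, fix a closed walk from $S$ that traverses every link twice. List the nodes of $\{S\}\cup T$ in order of first visit.

For a tree and a level $j\le b$, consider the sublist formed by $L_j\cup Z_j$. Conditioned on this set, each receiver in it belongs to $L_j$ independently with probability $1/2$. The sublist therefore has $b$ consecutive members of $L_j$ with probability at most $k2^{-b}$. Also, some level exceeds $b$ with probability at most $k2^{-b}$. Suppose that none of these events occurs.

In each tree, serve each $t\in L_j$ along the walk, from the last member of $Z_j$ that precedes it in the list. Send an amount equal to the weight of the tree. The receivers that use one step of the walk are consecutive in the sublist, so there are fewer than $b$ of them. Each link occurs twice in the walk. Summing over the trees gives $|g_j(e)|\le2b\cdot2C(e)$. □

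We take $b=\Theta(\log n)$ large enough that the levels are good with high probability. The trees and the flows $g_j$ are used only in the analysis.

### B. The sFlow linear program

For $0<\epsilon\le1$, put

$$\rho=b\,\lceil4b\exp(1/\epsilon)\rceil .$$

The *sFlow* LP, for sparse conceptual flows, maximizes $\chi$ over nonnegative variables subject to

$$\begin{cases}
\sum_{v:\,uv\in E}\big(f_t(\vec{vu})-f_t(\vec{uv})\big)=\chi\,\mathbf 1_t(u) & \forall j,\ \forall t\in L_j,\ \forall u\notin Z_j & (4.2)\\
f_t(\vec{uv})\le c(\vec{uv}) & \forall t,\ \forall\,\vec{uv} & (4.3)\\
\sum_{t\in T}f_t(\vec{uv})\le\rho\,c(\vec{uv}) & \forall\,\vec{uv} & (4.4)\\
c(\vec{uv})+c(\vec{vu})\le C(uv) & \forall uv & (4.5)
\end{cases}$$

It differs from the *cFlow* LP in two ways. Flows may start anywhere in $Z_j$, and (4.4) limits their sum.

**Theorem 2.** *(a) For any levels, every feasible solution of the sFlow LP has $\chi(c)\ge\chi$. (b) For good levels, the LP has a feasible solution of rate $\chi$ whenever $0\le\chi\le\chi^*/(1+2\epsilon)$.*

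### C. The proof of correctness

The main step is the following lemma. Suppose that each receiver can be served alone within $c$, and that all can be served together with congestion $K$. Then one family of flows has approximately both properties.

**Lemma 3.** *Let $c$ be an orientation, $Z\subseteq V$, $L\subseteq V\setminus Z$, $\chi\ge0$ and $K\ge1$. Suppose that*

*(i) for each $t\in L$, a flow $f^0_t$ that fits $c$ delivers $\chi\mathbf 1_t$ from $Z$;*

*(ii) a flow $g$ with $|g|\le KC$ delivers $\chi\mathbf 1_L$ from $Z$.*

*Put $c'=c+\epsilon C$ and $H=\lceil K\exp(1/\epsilon)\rceil$. Then there are flows $f_t$, $t\in L$, such that $f_t$ fits $c'$ and delivers $\chi\mathbf 1_t$ from $Z$, and every link $e=(u,v)$ has*

$$\sum_{t\in L}f_t(e)^+\le H\,c'(\vec{uv}),\qquad\sum_{t\in L}f_t(e)^-\le H\,c'(\vec{vu}).$$

*Here $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.*

*Proof:* If $|L|\le H$, the flows $f_t^0$ suffice. Assume that $|L|>H$.

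For $e=(u,v)$, let $B_e$ be the set of vectors $\psi\in[-c'(\vec{vu}),c'(\vec{uv})]^L$ with $\sum_t\psi_t^+\le Hc'(\vec{uv})$ and $\sum_t\psi_t^-\le Hc'(\vec{vu})$. This set is compact and convex. It contains every vector of the box that has at most $H$ nonzero entries.

We need vectors $(f_t(e))_t\in B_e$ that produce the prescribed net inflows outside $Z$. The attainable net inflows form a compact convex set. By the separation theorem, it suffices to show that for every $x:V\to\mathbb R^L$ vanishing on $Z$, there are $\psi(e)\in B_e$ with

$$\sum_{e=(u,v)}\langle\psi(e),x(v)-x(u)\rangle\ \ge\ \chi\sum_{t\in L}x_t(t).\tag{4.6}$$

Since $\sum_{h=1}^H\frac1{K+h-1}\ge\ln(1+H/K)\ge1/\epsilon$, we can choose weights $a_1,\dots,a_H\ge0$ with

$$\sum_{h=1}^Ha_h=1,\qquad a_h\le\frac{\epsilon}{K+h-1}.$$

For $\xi\in\mathbb R^L$, let $\xi_{[h]}$ be its $h$-th largest entry. Define

$$\mu(\xi)=\sum_{h=1}^Ha_h\,\xi_{[h]},\qquad\Phi_t(\xi)=\sum_{h=1}^Ha_h\,(\xi_t-\xi_{[h]})^+ .$$

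These functions vanish at $0$, and $\Phi_t(\xi)+\mu(\xi)=\sum_ha_h\max(\xi_t,\xi_{[h]})\ge\xi_t$.

For any flow $f$ and any $\pi:V\to\mathbb R$ vanishing on $Z$,

$$\sum_{e=(u,v)}f(e)\big(\pi(v)-\pi(u)\big)=\sum_{v\notin Z}\pi(v)\,\partial f(v).$$

Apply this identity to each $f^0_t$ with $\pi=\Phi_t\circ x$, and to $g$ with $\pi=\mu\circ x$. Writing

$$F_e(\xi)=\sum_{t\in L}f_t^0(e)\,\Phi_t(\xi)+g(e)\,\mu(\xi),$$

we obtain

$$\sum_{e=(u,v)}\big(F_e(x(v))-F_e(x(u))\big)=\chi\sum_{t\in L}\big(\Phi_t(x(t))+\mu(x(t))\big)\ge\chi\sum_{t\in L}x_t(t).\tag{4.7}$$

Now fix $e=(u,v)$ and an ordering $t_1,t_2,\dots$ of $L$. On the closed cone $\xi_{t_1}\ge\xi_{t_2}\ge\cdots$, the function $F_e$ is linear. The coefficient of $\xi_{t_h}$ is zero for $h>H$. For $h\le H$, it equals

$$f^0_{t_h}(e)\sum_{h'>h}a_{h'}\ +\ a_h\Big(g(e)-\sum_{i<h}f^0_{t_i}(e)\Big).$$

The first term lies in $[-c(\vec{vu}),c(\vec{uv})]$. The second has absolute value at most $a_h(K+h-1)C(e)\le\epsilon C(e)$. Thus the coefficient vector lies in the box and has at most $H$ nonzero entries, so it belongs to $B_e$.

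The segment from $x(u)$ to $x(v)$ splits into finitely many pieces, each within one such cone. Let $\psi(e)$ be the average of their coefficient vectors, weighted by the lengths of the pieces. If $x(u)=x(v)$, take $\psi(e)=0$. Then $\psi(e)\in B_e$, and

$$F_e(x(v))-F_e(x(u))=\langle\psi(e),x(v)-x(u)\rangle .$$

Hence (4.7) gives (4.6). □

*Proof of Theorem 2:* Let $t\in L_j$ and $t\in U\subseteq V\setminus Z_j$. Summing (4.2) over $U$ and using (4.3) gives $\mathrm{in}_c(U)\ge\chi$. Part (a) follows from Lemma 1.

For part (b), take an optimal orientation $c$. Each receiver has a flow of rate $\chi^*$ from $S$ that fits $c$. For every $j\le b$, apply Lemma 3 with $Z=Z_j$, $L=L_j$, $g=g_j$ and $K=4b$. Place the positive and negative parts of the resulting flows on the corresponding arcs.

As there are at most $b$ levels, (4.2)–(4.4) hold at rate $\chi^*$ with arc capacities $c+\epsilon C$. Dividing all variables by $1+2\epsilon$ gives (4.5) as well. Smaller rates are obtained by scaling down the flows. □

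### D. Interpretation and discussions

In this LP, $\rho$ must grow exponentially in $1/\epsilon$. Let $\epsilon\le1/2$, and take a complete binary tree of depth $h+1=\lfloor1/(2\epsilon)\rfloor$ with unit capacities. Put $S$ at the root and the receivers at the leaves, so that $\chi^*=1$.

At rate $1-\epsilon$, Theorem 2(a) leaves every upward arc a capacity of at most $\epsilon$. Let $v$ be a child of $S$, and let $t$ be a leaf below it. The path from $v$ to $t$ contains no other receiver, and it is entered only by $\vec{Sv}$ and by $h$ upward arcs. Therefore $f_t(\vec{Sv})\ge1-(h+1)\epsilon\ge1/2$. Summing over the $2^h$ such leaves gives $\rho\ge2^{h-1}$, whatever the levels are.

## V. Maximum Multicast Rate: the Distributed Algorithm

We now solve the *sFlow* LP approximately. Constraints (4.3)–(4.5) concern one link at a time, so each link enforces them itself. Violations of (4.2) are measured by congestion approximators and communicated in compressed form. Throughout this section, $1/\epsilon$ is an integer that is at least $4$.

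### A. Measuring the violation of flow conservation

For $S\in Z\subseteq V$ and $d\in\mathbb R^{V\setminus Z}$, define

$$\|d\|_Z=\max_{\emptyset\ne U\subseteq V\setminus Z}\frac{|d(U)|}{\mathrm{cut}(U)} .$$

By the max-flow min-cut theorem, this is the least congestion of a flow that delivers $d$ from $Z$.

**Lemma 4.** *Within the bounds of Fact 2, one can construct a matrix $R$ with $\|Rd\|_\infty\le\|d\|_Z\le\gamma\|Rd\|_\infty$ for all $d\in\mathbb R^{V\setminus Z}$, and multiply by $R$ and $R^{\mathsf T}$.*

*Proof:* Form $G'$ by adding a disjoint copy of $G$ and joining each node of $Z$ to its copy. Give all new links capacity $\Lambda=2\sum_eC(e)$. The diameter of $G'$ is at most $2D+1$. If every node also plays its copy, $G$ simulates $G'$ with constant overhead.

Extend $d$ to a demand $d'$ on $G'$ by putting $-\sum_vd(v)$ at $S$ and zero at all remaining nodes. We claim that $\mathrm{opt}(d')=\|d\|_Z$. Each $U\subseteq V\setminus Z$ has the same boundary in both networks, so $\mathrm{opt}(d')\ge\|d\|_Z$. Conversely, let $f$ deliver $d$ from $Z$ with congestion $\theta$. Its imbalances on $Z\setminus\{S\}$ have total absolute value at most $\theta\Lambda$. They can therefore be moved to $S$ through the copy, with congestion at most $\theta$.

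Apply Fact 2 to $G'$, and compose the resulting matrix with the map $d\mapsto d'$. This map needs one global sum, and its transpose needs one broadcast. □

Let $R_j$ be this matrix for $Z_j$, where $j=1,\dots,b$. For $\phi\in\mathbb R^E$, let $C\phi$ be the flow with values $C(e)\phi(e)$. Define $M_j\phi=R_j\,\partial(C\phi)$, with $\partial$ restricted to $V\setminus Z_j$. Lemma 4 gives $\|M_j\phi\|_\infty\le\|\phi\|_\infty$. Equivalently,

$$\sum_e|(M_j)_{r,e}|\le1\qquad\text{for every row }r.\tag{5.1}$$

### B. Coding the conceptual flows

Let identifiers have $\ell=O(\log n)$ bits. The following sketch is assembled from standard parts [17]–[19], and we include the proof for completeness.

**Lemma 5.** *For $0<\delta<1$, there is an explicit $0/1$ matrix $A$ with $q=O(\ell^3/\delta^2)$ rows, and with columns indexed by $\{0,1\}^\ell$, that has the following property. For every real vector $w$, one can compute from $Aw$ a vector $\tilde w$ with at most $q$ nonzero entries and*

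$$\|\tilde w-w\|_\infty\le\delta\|w\|_1 .$$

*Decoding takes $q^{O(1)}$ arithmetic operations and $\log^{O(1)}q$ depth.*

*Proof:* Let $Q$ be the least prime above $2\ell/\delta$. Regard the bits of an index $i$ as the coefficients of a polynomial $P_i$ over $\mathbb F_Q$. For $\alpha,\beta\in\mathbb F_Q$, the *bucket* $(\alpha,\beta)$ is the set $\{i:P_i(\alpha)=\beta\}$. Each bit position splits a bucket into two parts, according to the value of that bit. The vector $Aw$ lists the sum of $w$ over each part, so $q=2\ell Q^2$.

Each bucket proposes one index. At every position it chooses the bit whose part has the larger absolute sum, breaking ties arbitrarily. For a proposed index $i$, let $\tilde w_i$ be the average over $\alpha$ of the sum of $w$ over the bucket $(\alpha,P_i(\alpha))$. Set the other entries to zero. These steps can be done in parallel within the stated bounds.

Two distinct polynomials agree at fewer than $\ell$ points. Hence, averaged over $\alpha$, the other entries in the bucket of $i$ have total absolute value at most $(\ell/Q)\|w\|_1\le\delta\|w\|_1/2$. This proves the error bound for proposed indices.

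If $|w_i|>\delta\|w\|_1$, then in some bucket of $i$ the other entries have total absolute value less than $|w_i|/2$. That bucket proposes $i$. So the bound also holds for indices that are not proposed. □

We use the lemma as follows. Suppose that each column of a matrix $M$ holds a vector indexed by identifiers. Applying $M$ separately for each identifier would give each row a vector $w$. By linearity, the row can instead obtain $Aw$: every column sketches its own vector, and $M$ is applied to each of the $q$ sketch coordinates. Thus $q$ multiplications by $M$ give every row its approximation $\tilde w$.

### C. Testing a rate

A *commodity* $i$ is a pair consisting of a level $j\le b$ and an $\ell$-bit string. If the string identifies a receiver $t\in L_j$, put $d_i=\mathbf 1_t$. Otherwise put $d_i=0$. These empty commodities make false proposals by the decoder harmless.

Fix a rate $\chi$. For a family $\phi=(\phi_i)$ of vectors in $\mathbb R^E$, define the *residual*

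$$z(\phi)_{r,i}=(\chi R_jd_i-M_j\phi_i)_r ,$$

where $j$ is the level of $i$ and $r$ is a row of $R_j$. Let $N=n^{O(1)}$ be the number of such pairs $(r,i)$. We write $\phi(e)$ for $(\phi_i(e))_i$, and $z_r$ for $(z_{r,i})_i$.

A *move* of a link consists of a direction and a set $I$ of at most $\rho$ commodities. Its vector is $\mathbf 1_I$ for the reference direction, and $-\mathbf 1_I$ for the other. In words, the link offers its full capacity, in one direction, to each commodity in $I$.

Let $p$ be the least even integer that is at least $\max(2,\log_2N)$, and put

$$\eta=\frac{\epsilon}{4\gamma},\qquad\delta=\frac{\eta}{5\rho},\qquad J=\Big\lceil\frac{64p}{\eta^2}\Big\rceil .$$

Table I gives the test. Only nonzero entries of vectors are stored.

**TABLE I. THE TEST FOR RATE $\chi$**

> Set $X_{r,i}=0$ for all pairs $(r,i)$. Repeat the following $J$ times.
>
> 1. *Prices.* Put $y_{r,i}=X_{r,i}^{\,p-1}$, and let $w_i=M_j^{\mathsf T}y_{\cdot,i}$ for each commodity $i$ of level $j$. Using one sketch per level, each link $e$ obtains $\tilde w(e)$ with $\|\tilde w(e)-w(e)\|_\infty\le\delta\|w(e)\|_1$.
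> 2. *Moves.* Each link chooses a move whose vector $\phi(e)$ maximizes $\langle\tilde w(e),\phi(e)\rangle$.
> 3. *Residuals.* Using sketches, each row $r$ obtains $\tilde z_r$ with $\|\tilde z_r-z(\phi)_r\|_\infty\le\delta\|z(\phi)_r\|_1$, and adds it to $X_r$.
>
> Accept if $\|X\|_\infty\le3\eta J$. Let $\bar c(\vec{uv})$ be $C(uv)$ times the fraction of iterations in which the link chose direction $\vec{uv}$. On acceptance, output $c=(\bar c+\epsilon C)/(1+2\epsilon)$.

In step 2, the link only has to compare its $\rho$ largest positive prices with its $\rho$ most negative ones.

**Lemma 6.** *Suppose that the levels are good, that the matrices $R_j$ satisfy Lemma 4, and that $0\le\chi\le2\chi^*$.*

*(a) If $\chi\le\chi^*/(1+2\epsilon)$, the test accepts.*

*(b) If the test accepts, its output is an orientation with $\chi(c)\ge\chi/(1+2\epsilon)$.*

*Proof:* We first bound the residual $z=z(\phi)$ of one iteration. Every set that separates a receiver from $S$ has $\mathrm{cut}(U)\ge\chi^*$. Hence $\|\chi R_jd_i\|_\infty\le2$, and (5.1) gives $\|z\|_\infty\le3$.

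Fix a row $r$ of $R_j$. Apply Lemma 4 to $\sum_{t\in L_j}\pm\mathbf 1_t$, with signs matching the entries of that row. By (4.1),

$$\chi\sum_{t\in L_j}|(R_j)_{r,t}|\le8b\le2\rho .$$

By (5.1), we also have $\sum_i|(M_j\phi_i)_r|\le\max_e\|\phi(e)\|_1\le\rho$. Thus $\|z_r\|_1\le3\rho$, and so

$$\|\tilde z-z\|_\infty\le3\rho\delta\le\eta,\qquad\|\tilde z\|_\infty\le4.\tag{5.2}$$

*(a)* Take a feasible *sFlow* solution $(c^*,f)$ of rate $\chi$, which exists by Theorem 2. For the commodity $i$ of a receiver $t$, and for $e=(u,v)$, put

$$\phi^*_i(e)=\frac{f_t(\vec{uv})-f_t(\vec{vu})}{C(e)} .$$

Put $\phi_i^*=0$ for the empty commodities. Then $z(\phi^*)=0$ by (4.2).

Each $\phi^*(e)$ is a convex combination of move vectors. Indeed, by (4.3) and (4.4), the vector $(f_t(\vec{uv}))_t$ is $c^*(\vec{uv})$ times a point of the polytope $\{\xi:0\le\xi\le1,\ \sum_t\xi_t\le\rho\}$. Its vertices are the vectors $\mathbf 1_I$ with $|I|\le\rho$. The same holds for $\vec{vu}$. By (4.5), the two directions have total weight at most one, and any remaining weight goes to $I=\emptyset$.

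Step 2 therefore ensures that $\langle\tilde w(e),\phi^*(e)-\phi(e)\rangle\le0$. Since $\|\phi^*(e)-\phi(e)\|_1\le2\rho$, we get

$$\langle y,z(\phi)\rangle=\sum_e\langle w(e),\phi^*(e)-\phi(e)\rangle\le2\rho\delta\sum_e\|w(e)\|_1\le2\rho\delta\,\|y\|_1 ,$$

where the last step uses (5.1). Together with (5.2), this gives

$$\langle y,\tilde z\rangle\le5\rho\delta\,\|y\|_1=\eta\,\|y\|_1 .\tag{5.3}$$

We now use the standard smoothness inequality for $p\ge2$:

$$\|X+\tilde z\|_p^2\le\|X\|_p^2+2\|X\|_p^{2-p}\langle y,\tilde z\rangle+(p-1)\|\tilde z\|_p^2 .$$

The middle term is read as zero when $X=0$. Since $N^{1/p}\le2$, we have $\|\tilde z\|_p\le8$, and Hölder's inequality gives $\|y\|_1\le2\|X\|_p^{p-1}$. By (5.3),

$$\|X+\tilde z\|_p^2\le(\|X\|_p+2\eta)^2+64p .$$

By induction, $\|X\|_p\le2\eta\tau+8\sqrt{p\tau}$ after $\tau$ iterations. At $\tau=J$ this is at most $3\eta J$, so the test accepts.

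*(b)* Let $\bar\phi$ be the average of the $J$ families chosen in step 2. The residual is affine in $\phi$, so acceptance and (5.2) give $\|z(\bar\phi)\|_\infty\le4\eta$. For the commodity $i$ of $t\in L_j$, Lemma 4 yields

$$\|\chi\mathbf 1_t-\partial(C\bar\phi_i)\|_{Z_j}\le4\eta\gamma=\epsilon .$$

The flow $C\bar\phi_i$ fits $\bar c$. Hence $\mathrm{in}_{\bar c}(U)\ge\chi-\epsilon\,\mathrm{cut}(U)$ whenever $t\in U\subseteq V\setminus Z_j$. Lemma 1 gives $\chi(\bar c+\epsilon C)\ge\chi$. Finally, on the two arcs of a link $e$, the vector $\bar c+\epsilon C$ sums to $(1+2\epsilon)C(e)$. □

### D. Computing the rate

*Proof of Theorem 1:* Draw the levels and construct $R_1,\dots,R_b$. With high probability, the levels are good and all the matrices satisfy Lemma 4. Assume that this is so. A run that exceeds the stated resource bounds can simply be stopped.

Test the rates $\frac12(1+\epsilon)^a$ for $a=0,1,2,\dots$, until one is rejected. A spanning tree shows that $\chi^*\ge1$, so the first rate is accepted. By Lemma 6(b), an accepted rate is at most $(1+2\epsilon)\chi^*$. The next rate is then at most $(1+\epsilon)(1+2\epsilon)\chi^*\le2\chi^*$. Thus Lemma 6 applies to every test, and there are $O(\epsilon^{-1}\log n)$ tests.

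Let $\chi$ be the last accepted rate. Output its orientation $c$, and $\hat\chi=\chi/(1+2\epsilon)$. By Lemma 6(a), $(1+\epsilon)\chi>\chi^*/(1+2\epsilon)$. Therefore

$$\chi(c)\ge\hat\chi\ge\frac{\chi^*}{(1+\epsilon)(1+2\epsilon)^2}\ge(1-5\epsilon)\chi^* .$$

Running the algorithm with $1/\lceil5/\epsilon\rceil$ in place of $\epsilon$ gives the required accuracy.

It remains to count the cost. An iteration performs $2bq$ multiplications by matrices $R_j$ or $R_j^{\mathsf T}$. We have

$$J=O(\gamma^2\epsilon^{-2}\log n),\qquad q=O(\gamma^2\rho^2\epsilon^{-2}\log^3n).$$

So there are $2^{O(1/\epsilon)}(\gamma\log n)^{O(1)}$ multiplications in all.

All arithmetic is exact. During one test, the entries of $X$ are at most $4J$ in absolute value. They have a common denominator, namely the product of $Q$, the largest $\kappa_U$ and the denominator of $\chi$. After clearing denominators, every number, including the powers $X_{r,i}^{\,p-1}$, has $(\epsilon^{-1}\log n)^{O(1)}$ bits.

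*Distributed implementation.* One endpoint acts for each link, and the holder of row $r$ keeps $X_r$. Sketching, decoding and choosing moves are local. Applying $\partial$ or its transpose requires neighbors to exchange $q$ numbers per level. A multiplication on long integers splits, by linearity, into multiplications on $O(\log n)$-bit digits. The acceptance decision is one global aggregation. Part (a) now follows from Fact 2(a) and Lemma 4, since $\gamma=n^{o(1)}$.

*Parallel implementation.* A row stores at most $Jq$ nonzero entries, and a link at most $bq$. In an iteration, each of them performs $(bJq)^{O(1)}$ operations to sketch, decode, sort and add. These have depth polylogarithmic in $bJq$. Each node sums the sketches of its links along a balanced tree. Within a step, the multiplications for different levels and sketch coordinates run in parallel. Only the tests and their $J$ iterations are sequential, and $J$ does not depend on $\rho$. Part (b) follows from Fact 2(b) and Lemma 4, since $\gamma=\log^{O(1)}n$. □

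## VI. Maximum Multicast Rate: Lower Bounds

With one receiver, $\chi^*$ is a maximum flow value. Approximating it within any fixed factor takes $\Omega(D+\sqrt n/\log^{O(1)}n)$ rounds in the worst case [10], [8]. For fixed $\epsilon$, Theorem 1(a) is therefore optimal up to a factor $n^{o(1)}$. We now show that it has no exact counterpart.

**Theorem 3.** *Any CONGEST algorithm in which the sender outputs $\chi^*$ exactly, with probability at least $2/3$, needs $\Omega(n/\log^2n)$ rounds for infinitely many $n$. This holds on networks with diameter at most $6$, with $\Theta(n)$ receivers, and with integer capacities that are $O(n\log n)$.*

*Proof:* Let $\nu=2^\lambda$ and $\chi_0=2\lambda\nu$, where $\lambda\ge1$. Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq\{1,\dots,\nu\}$. Deciding whether they are disjoint takes $\Omega(\nu)$ bits of randomized communication [23].

Create $2\lambda$ *hubs*, one for each bit position and bit value. Let $W_i$ be the set of $\lambda$ hubs that spells $i-1$ in binary. Put $\omega_0=\chi_0-\nu$, and $\omega_i=1$ for $1\le i\le\nu$, so that $\sum_i\omega_i=\chi_0$. Add the sender $S$ and the following nodes.

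- For $0\le i\le\nu$, a relay $v_i$ has a link of capacity $\omega_i$ to $S$. It also has a link of capacity $\omega_i$ to each hub $u$, unless $i\in\mathcal A$ and $u\in W_i$. Let $\Delta(u)$ be the total capacity from these relays to $u$.
- Each hub $u$ has a *twin* $u'$, joined to it with capacity $\chi_0$.
- Each hub $u$ has a receiver $t_u$. It is joined to $u$ with capacity $\Delta(u)$, and to $S$ with capacity $\chi_0-\Delta(u)$ if this is positive.
- For $1\le i\le\nu$, there is a receiver $t_i$. If $i\in\mathcal B$, it is joined to each twin of $W_i$ with capacity $2\nu$. Otherwise it is joined to every twin with capacity $\nu$.

Every node is within three hops of $v_0$. Every receiver has total incident capacity $\chi_0$, so $\chi^*\le\chi_0$. We claim that equality holds exactly when $\mathcal A\cap\mathcal B=\emptyset$.

Suppose that an orientation has rate $\chi_0$. Then all arcs leaving receivers have capacity zero. The set $\{u,u',t_u\}$ can then receive $\chi_0$ only if every link $v_iu$ is directed entirely toward $u$. Now suppose that $i\in\mathcal A\cap\mathcal B$. Let $U$ consist of $t_i$, the hubs of $W_i$, their twins, and all $v_h$ with $h\ne i$. The only arcs of positive capacity that can enter $U$ go from $S$ to these $v_h$. They total at most $\chi_0-1$, a contradiction.

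Conversely, suppose that the sets are disjoint. Direct each link forward in the order sender, relays, hubs, twins, receivers. Each $t_u$ receives $\Delta(u)$ through $u$, and the rest directly from $S$.

For $t_i$, we must ship the supplies $\omega_h$ to the set $\Gamma$ of hubs whose twins are adjacent to $t_i$. Each of these hubs demands at least $\nu$, and the demands total $\chi_0$. A link $v_hu$ can carry the whole supply of $v_h$. By Hall's condition, it suffices that each nonempty subset of $\Gamma$ demands no more than its adjacent relays supply. A proper subset demands at most $\chi_0-\nu$, which $v_0$ supplies alone. The whole of $\Gamma$ is adjacent to every relay, because $v_h$ misses $\Gamma$ only if $h=i\in\mathcal A\cap\mathcal B$. This proves the claim.

Bob simulates the twins and $t_1,\dots,t_\nu$, and Alice simulates the other nodes. Each side depends only on its owner's set, and only the $2\lambda$ fixed links $uu'$ join the two sides. A round therefore costs $O(\lambda\log n)$ bits. Since $n=\Theta(\nu)$, the bound follows. □

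## VII. Approaching Optimal Throughput: the Case of Multiple Sessions

Consider sessions $\sigma=1,\dots,s$, where $s\le n^{O(1)}$, with positive integer weights $\beta_\sigma\le n^{O(1)}$ known to all nodes. As in the *mFlow* LP of [1], coding is allowed only within a session. An *allocation* consists of nonnegative arc vectors $c^\sigma$ whose sum is an orientation. Its rate is $\min_\sigma\chi_\sigma(c^\sigma)/\beta_\sigma$, where $\chi_\sigma$ is defined by the sender and receivers of session $\sigma$. Let $\chi^*$ now denote the maximum rate of an allocation.

**Theorem 4.** *For $s$ such sessions without inter-session coding, Theorem 1 holds with an allocation in place of the orientation, and with the rounds, work and depth multiplied by $s^{O(1)}$.*

*Proof:* Fix a rational optimal allocation, and let $C^\sigma(uv)=c^\sigma(\vec{uv})+c^\sigma(\vec{vu})$. Each session draws its own levels. By Lemma 2, with high probability they are good for the capacities $C^\sigma$, in all sessions at once. For $\chi\le\chi^*/(1+2\epsilon)$, Theorem 2 then gives each session an *sFlow* solution of rate $\beta_\sigma\chi$ within $C^\sigma$.

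Run the test with separate commodities and matrices for each session, with demand $\beta_\sigma\chi$ at the receivers of session $\sigma$, and with $\eta=\epsilon/(4\gamma s)$. A move now chooses a session, a direction, and at most $\rho$ commodities of that session.

Since $\sum_\sigma C^\sigma\le C$, the combined *sFlow* solutions form a convex combination of moves on each link. The bounds (5.2) hold as before, because $C^\sigma\le C$ and session $\sigma$ has rate at least $\beta_\sigma\chi^*$ within $C^\sigma$. The proof of Lemma 6(a) therefore applies unchanged.

Let $\bar c^\sigma(\vec{uv})$ be $C(uv)$ times the fraction of iterations in which the link chose session $\sigma$ and direction $\vec{uv}$. On acceptance, the proof of Lemma 6(b) gives $\chi_\sigma(\bar c^\sigma+(\epsilon/s)C)\ge\beta_\sigma\chi$. Dividing these vectors by $1+2\epsilon$ gives an allocation.

Finally, sharing one spanning tree shows that $\chi^*\ge1/\sum_\sigma\beta_\sigma$, so the search can start at half this value. The number of matrices and the parameters $J$ and $q$ grow by factors polynomial in $s$. □

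## VIII. Concluding Remarks

For fixed accuracy and polynomially bounded integer capacities, an undirected network can find a nearly optimal multicast orientation within essentially the worst-case round bound for a single unicast flow. The reason is that conceptual flows can be arranged so that their sum on every link is small. For exact computation, Theorem 3 shows that a number of rounds nearly linear in the number of receivers can be necessary.

The dependence on $\epsilon$ remains open. The example in Sec. IV-D shows that the *sFlow* LP requires a load exponential in $1/\epsilon$. It does not exclude a different algorithm whose cost is polynomial in $1/\epsilon$ and independent of $k$.

## References

[1] Z. Li, B. Li, and L. C. Lau, "On Achieving Maximum Multicast Throughput in Undirected Networks," *IEEE Transactions on Information Theory*, vol. 52, no. 6, 2006.

[2] R. Ahlswede, N. Cai, S. R. Li, and R. W. Yeung, "Network Information Flow," *IEEE Transactions on Information Theory*, vol. 46, no. 4, 2000.

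[3] Z. Li, B. Li, and L. C. Lau, "A Constant Bound on Throughput Improvement of Multicast Network Coding in Undirected Networks," *IEEE Transactions on Information Theory*, vol. 55, no. 3, 2009.

[4] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A Random Linear Network Coding Approach to Multicast," *IEEE Transactions on Information Theory*, vol. 52, no. 10, 2006.

[5] D. Lun, N. Ratnakar, R. Koetter, M. Médard, E. Ahmed, and H. Lee, "Achieving Minimum-Cost Multicast: A Decentralized Approach Based on Network Coding," in *Proc. IEEE INFOCOM*, 2005.

[6] F. Zhao, M. Médard, A. Ozdaglar, and D. Lun, "Convergence Study of Decentralized Min-Cost Subgraph Algorithms for Multicast in Coded Networks," *IEEE Transactions on Information Theory*, vol. 60, no. 1, 2014.

[7] J. Sherman, "Nearly Maximum Flows in Nearly Linear Time," in *Proc. IEEE FOCS*, 2013.

[8] M. Ghaffari, A. Karrenbauer, F. Kuhn, C. Lenzen, and B. Patt-Shamir, "Near-Optimal Distributed Maximum Flow," *SIAM Journal on Computing*, vol. 47, no. 6, 2018.

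[9] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong, "Parallel Approximate Maximum Flows in Near-Linear Work and Polylogarithmic Depth," in *Proc. ACM-SIAM SODA*, 2024.

[10] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer, "Distributed Verification and Hardness of Distributed Approximation," *SIAM Journal on Computing*, vol. 41, no. 5, 2012.

[11] J. Li and D. Panigrahi, "Deterministic Min-Cut in Poly-Logarithmic Max-Flows," in *Proc. IEEE FOCS*, 2020.

[12] K. Quanrud, "Approximating Directed Connectivity in Almost-Linear Time," arXiv:2512.00176, 2025.

[13] R. Mosenzon, "Almost-Optimal Approximation Algorithms for Global Minimum Cut in Directed Graphs," arXiv:2512.09080, 2025.

[14] L. Chen, A. Graur, and A. Sidford, "Accelerated Approximate Optimization of Multi-Commodity Flows on Directed Graphs," arXiv:2503.24373, 2025.

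[15] J. Li and T. Saranurak, "Local Sherman's Algorithm for Multi-commodity Flow," arXiv:2501.10632, 2025.

[16] J. Hao and J. B. Orlin, "A Faster Algorithm for Finding the Minimum Cut in a Directed Graph," *Journal of Algorithms*, vol. 17, no. 3, 1994.

[17] W. H. Kautz and R. C. Singleton, "Nonrandom Binary Superimposed Codes," *IEEE Transactions on Information Theory*, vol. 10, no. 4, 1964.

[18] J. Nelson, H. L. Nguyen, and D. P. Woodruff, "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," *Linear Algebra and its Applications*, vol. 441, 2014.

[19] G. Cormode and S. Muthukrishnan, "What's Hot and What's Not: Tracking Most Frequent Items Dynamically," *ACM Transactions on Database Systems*, vol. 30, no. 1, 2005.

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[21] A. Abboud, K. Censor-Hillel, and S. Khoury, "Near-Linear Lower Bounds for Distributed Distance Computations, Even in Sparse Networks," in *Proc. DISC*, 2016.

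[22] R. Krauthgamer and O. Trabelsi, "Conditional Lower Bounds for All-Pairs Max-Flow," *ACM Transactions on Algorithms*, vol. 14, no. 4, 2018.

[23] B. Kalyanasundaram and G. Schnitger, "The Probabilistic Communication Complexity of Set Intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, no. 4, 1992.
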